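# Optimal Delay Budgets for Integral Global Routing with Large Capacities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Timing-constrained global routing has near-optimal fractional solutions, but a chip needs one Steiner tree per net. We determine what can be guaranteed for such integral routings when the capacities are large compared with the logarithm of the number of edges. We give one budgeting algorithm for nets with explicit lists of candidate trees. For every delay model, every logic depth, and every constant bound on the congestion, its guarantee for the cycle time is best possible up to a factor $1+\epsilon$, unless P = NP.**

**We evaluate this guarantee for the standard models. With Elmore delays in general routing graphs and at most $k\ge2$ sinks per net, there is a sharp transition. If the cycle time may be exceeded by a factor $\alpha>k$, the best achievable congestion is $\alpha/(\alpha-k)$. If $\alpha<k$, not even congestion $2^{(\log n)^{1-\delta}}$ can be guaranteed for $n$ nets, assuming the Unique Games Conjecture and that NP has no quasi-polynomial algorithms. With linear delays, a factor $1+\epsilon$ in the cycle time costs congestion $\Theta(\log(k+1)/\epsilon)$.**

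***Index Terms*—global routing, timing constraints, delay budgeting, Elmore delay, hardness of approximation**

## I. Introduction

A global router must respect the edge capacities and the cycle time simultaneously. Held, Müller, Rotter, Scheifele, Traub, and Vygen [1] put both requirements into one resource sharing problem. Given a near-optimal routine for single nets, they compute a convex combination of Steiner trees for each net that almost satisfies all constraints. Then they round it at random. Their timing guarantee covers the convex combination only.

Rounding can do real damage. Suppose that a net with two sinks has two trees, with delays $(1,2)$ and $(2,1)$, and consider a complete binary tree of such nets with depth $h$. Taking each tree with weight $\frac12$ gives cycle time $\frac32h$. Every integral routing has cycle time $2h$, because the signal can follow the slow sink of each net. Avoiding this requires faster trees for some nets, and those compete for routing space.

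We ask what any polynomial-time algorithm can guarantee for the integral routing. We assume large capacities and, at first, explicit lists of trees. Then either objective alone is easy: randomized rounding nearly minimizes the congestion [2], and one backward pass minimizes the cycle time.

### A. Rounding under timing constraints

If every net comes with delay budgets, one can restrict the fractional solution to trees that meet them, and rounding does not affect timing; see Albrecht et al. [3]. The difficulty, stressed in [1], is to find the budgets. Later work, such as that of Held and Perner [4], improves the routine for single nets.

For two-terminal nets and one resource, our problem is the discrete time-cost tradeoff problem. Skutella [5] exceeds the deadline by a factor $\alpha$ and the cost by a factor $\alpha/(\alpha-1)$, using a threshold rounding related to the filtering of Lin and Vitter [6]. For a strict deadline, Svensson [7] excluded constant factors under the Unique Games Conjecture. Daboul, Held, and Vygen [8] gave an $\frac h2$-approximation for depth $h$, and a lower bound of $\frac{h+2}4$ under that conjecture. These results do not treat nets whose trees favor different sinks.

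For constraint satisfaction problems, Raghavendra [9] and Kumar et al. [10] showed under the Unique Games Conjecture that a single relaxation is optimal for a whole class. Our first theorem follows this pattern but needs only P ≠ NP.

### B. Our contribution

We replace the arrival times of [1] by distributions of arrival times. From a solution of this relaxation we keep only the mean resource usage of each net. A backward pass then computes the best delay budgets that each net can meet with $\beta$ times that usage. For every delay model, every depth, and every constant $\beta\ge1$, we prove that beating the resulting cycle time guarantee is NP-hard (Theorem 2).

Table I evaluates the guarantee. Here $\alpha$ is the factor by which the cycle time is exceeded, and $\beta$ is the congestion.

| Nets | Depth | Optimal trade-off | Theorem |
|---|---|---|---|
| two-terminal, delays of a net within a factor $\Delta$ | any | $\alpha=\beta/(\beta-1+1/\Delta)$ | 6 |
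| linear delay, at most $k$ sinks | any | $\alpha=1+\epsilon$ at $\beta=\Theta(\log(k+1)/\epsilon)$ | 8 |
| Elmore delay, at most $k$ sinks | any | $k/\alpha+1/\beta=1$ | 10 |
| Elmore delay, at most $k$ sinks | at most $h$ | $\alpha\to1$ iff $\beta\ge1+k+\dots+k^{h-1}$ | 11 |

TABLE I. Thresholds for large capacities and general routing graphs, unless P = NP. The algorithms need lists of trees or, in the first three rows, a near-exact routing oracle.

The fractional guarantee of [1] thus has no integral counterpart. For example, let all nets be two-terminal with $\Delta=2$, and allow 10% overload. It is still NP-hard to meet the cycle time within a factor $1.8$.

For Elmore delays with $k\ge2$ and $\alpha<k$ we prove much more than the absence of a constant $\beta$. Under the stronger assumptions in the abstract, almost polynomial congestion is unavoidable, even if only one edge is scarce (Theorem 14).

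Section II defines the threshold. Section III shows how to reach it, and Section IV shows that it cannot be beaten. Section V derives Table I, and Section VI treats the range $\alpha<k$.

## II. Routing with delay budgets

### A. Timing model

We use the model of [1] in the following form. There is a finite set $\mathcal R$ of *resources*, usually the edges of the routing graph, with capacities $\mathrm{cap}(r)>0$. Each net $N$ has finitely many sinks and a finite nonempty set $\mathcal Y_N$ of *options*, usually its Steiner trees. An option $Y$ has a delay $d_Y(i)\ge0$ to each sink $i$, including the driving gate, and a usage vector $\mathrm{usg}(Y)\ge0$ indexed by $\mathcal R$. All data are rational.

For a sink $i$ of $N$, let $\mathrm{succ}(N,i)$ be the set of nets to whose drivers this pin has a timing arc. This relation is acyclic. A *path* is a sequence $(N_1,i_1),\dots,(N_l,i_l)$ with $N_{j+1}\in\mathrm{succ}(N_j,i_j)$. The largest $l$ is the *depth*. Prescribed arrival and required times can be represented by nets with one option.

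A *routing* selects one option per net. Its *cycle time* is the largest total delay of a path. Its *congestion* is the largest ratio of total usage to capacity. An instance also specifies $T>0$, and is *feasible* if some routing has cycle time at most $T$ and congestion at most 1. We measure the size of the capacities by
$$\kappa:=\ln(2|\mathcal R|)\cdot\max_{Y,r}\frac{\mathrm{usg}_r(Y)}{\mathrm{cap}(r)}.$$
Large capacities mean small $\kappa$.

### B. Delay models

The *type* of a net consists of its options, with their delays and usages, up to renaming resources. A *delay model* $\mathcal M$ is any set of types. An instance of $\mathcal M$ has only nets of these types.

We will consider three examples.

- $\mathcal P_\Delta$ contains all types with one sink whose delays are positive and within a factor $\Delta$ of each other.
- $\mathcal L_k$ contains all nets with at most $k$ sinks in undirected graphs with nonnegative edge delays. The delay to a sink is the sum along its path in the tree.
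- $\mathcal E_k$ contains all nets with at most $k$ sinks in undirected graphs with nonnegative resistances and capacitances, under the Elmore delay model.

In $\mathcal L_k$ and $\mathcal E_k$, the options are all Steiner trees, and a tree uses one unit of each of its edges. Recall that the Elmore delay to a sink is
$$\mathrm{res}(s)\,C(s)+\sum_{e=(x,y)}\mathrm{res}(e)\left(\tfrac12c(e)+C(y)\right).$$
Here $s$ is the source, the sum runs over the path to the sink, $c(e)$ is the capacitance of $e$, and $C(y)$ is the total wire and pin capacitance of the subtree at $y$.

### C. Budgets from mean usages

Fix $\beta\ge1$. Suppose that for every net $N$ we have the mean usage vector $u_N$ of some distribution on $\mathcal Y_N$. A set $F\subseteq\mathcal Y_N$ *fits* if some probability distribution on $F$ has mean usage at most $\beta u_N$ in every component. Thus $\mathcal Y_N$ fits and the empty set does not.

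In reverse topological order, and with $\max\emptyset:=0$, define
$$\mathrm{val}_N(Y):=\max_i\Big(d_Y(i)+\max_{N'\in\mathrm{succ}(N,i)}R(N')\Big),\tag{1}$$
$$R(N):=\min\big\{x:\{Y\in\mathcal Y_N:\mathrm{val}_N(Y)\le x\}\text{ fits}\big\}.\tag{2}$$
So $R(N)$ is the time reserved for $N$ and everything behind it. Let
$$F_N:=\{Y\in\mathcal Y_N:\mathrm{val}_N(Y)<R(N)\}.$$
By minimality, $F_N$ does not fit. Induction in reverse topological order gives:

*Proposition 1:* If every net $N$ uses an option with $\mathrm{val}_N(Y)\le R(N)$, then all paths starting at $N$ have delay at most $R(N)$. If no net $N$ uses an option in $F_N$, then a path of delay at least $R(N)$ starts at each $N$. ∎

### D. The threshold

A *test tree* is a netlist with a root net in which every other net is the successor of exactly one sink, and no sink has two successors. It comes with a number $T>0$ and a random routing whose cycle time is always at most $T$. The choices for different nets may be dependent.

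Let $u_N$ be the mean usage of $N$ in this random routing. The *gap* of the test tree is $R(\text{root})/T$. For $h\in\mathbb N\cup\{\infty\}$, let
$$\alpha^*(\mathcal M,h,\beta)$$
be the supremum of the gaps of all test trees with types in $\mathcal M$ and depth at most $h$.

*Theorem 2:* Let $\mathcal M$ be a delay model, $h\in\mathbb N\cup\{\infty\}$, $\beta\ge1$ rational, and $\alpha^*:=\alpha^*(\mathcal M,h,\beta)$. Consider instances of $\mathcal M$ with depth at most $h$ and explicitly listed options.

(a) Given a feasible instance and $\epsilon>0$, Algorithm 1 runs in time polynomial in the input size and $1/\epsilon$. Its routing has cycle time at most $(1+\epsilon)\alpha^*T$. With probability at least $\frac12$, the congestion is at most $\beta+\sqrt{2\beta\kappa}+\kappa$.

(b) For every $\alpha<\alpha^*$ there is a $\beta'>\beta$ for which it is NP-hard to distinguish feasible instances from those without a routing of cycle time at most $\alpha T$ and congestion at most $\beta'$. This holds even if $\kappa$ is below any prescribed positive constant.

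The algorithm does not need to know $\mathcal M$ or $\alpha^*$.

## III. Budgeting algorithm

Let $h_0$ be the depth of the instance and $H:=\lceil h_0/\epsilon\rceil$. Round the delays to $d'_Y(i):=\lfloor d_Y(i)H/T\rfloor$.

For each net $N$ we look for a probability distribution $x_N$ on pairs $(\tau,Y)$, where $\tau\in\{0,\dots,H\}$ is a start time, $Y\in\mathcal Y_N$, and $\tau+d'_Y(i)\le H$ for all sinks $i$. Write $u_N$ for its mean usage. We require
$$\Pr_{x_N}[\tau+d'_Y(i)\ge\theta]+\Pr_{x_{N'}}[\tau<\theta]\le1\tag{3}$$
for all $N'\in\mathrm{succ}(N,i)$ and $\theta=1,\dots,H$, and
$$\sum_Nu_N\le\mathrm{cap}.\tag{4}$$
Constraints (3) are the time-indexed precedence constraints known from project scheduling [11].

This is a linear program of polynomial size. It is solvable for a feasible instance: take a feasible routing and start each net at the latest rounded arrival time of its predecessors, or at 0 if it has none.

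**Algorithm 1** Budgeting and rounding

1. Solve (3)–(4).
2. For each net $N$ in reverse topological order, compute $R(N)$ and a distribution $q_N$ on $\{Y:\mathrm{val}_N(Y)\le R(N)\}$ with mean usage at most $\beta u_N$.
3. Independently for each net $N$, draw an option from $q_N$.

Step 2 needs one linear feasibility test per option.

*Lemma 3:* Every net satisfies $R(N)\le(1+\epsilon)\alpha^*T$.

PROOF. We unfold the netlist into a tree. Start with a copy of $N$. To each sink that has successors, attach a copy of one with largest $R$-value, and continue recursively. If every copy keeps its vector $u$, then (1) and (2) give it the $R$-value of its original.

Draw a pair $(\tau,Y)$ for the root from $x_N$. By (3), the start time of a successor stochastically dominates the rounded arrival time at the sink that feeds it. Hence we can draw the pairs from the root downward so that each has its prescribed distribution and no net starts before its signal arrives.

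In every outcome, the rounded delays on a path sum to at most $H$. The true delays sum to at most $(H+h_0)T/H\le(1+\epsilon)T$. So we have a test tree with bound $(1+\epsilon)T$, and its gap is at most $\alpha^*$. ∎

PROOF OF THEOREM 2(a). The cycle time bound follows from Proposition 1 and Lemma 3.

The relative load of a resource is a sum of independent variables in $[0,g]$, where $g=\kappa/\ln(2|\mathcal R|)$. By (4), its mean is at most $\beta$. By the Chernoff bound, it exceeds $\beta+t$ with probability at most $\exp(-t^2/(g(2\beta+t)))$. For $t=\sqrt{2\beta\kappa}+\kappa$ this is at most $1/(2|\mathcal R|)$. ∎

## IV. Optimality of the budgets

### A. Balanced hypergraphs

The next lemma is essentially a weak form of a theorem of Guruswami and Lee [12] on balanced rainbow colorings. We give a short proof based on prices.

*Lemma 4:* Let $P$ be a probability distribution on a finite set $\Xi$, let $\eta>0$, and let $c\in\mathbb N$. There is a $Q$ for which the following cases are NP-hard to distinguish, given a set of vertices and a family of $Q$-tuples of vertices, called hyperedges.

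- (Y) The vertices can be labeled by $\Xi$ so that each $\xi\in\Xi$ occupies at most a fraction $P(\xi)+\eta$ of the positions of each hyperedge.
- (N) Every coloring with $c$ colors has a monochromatic hyperedge.

PROOF. We reduce from Label Cover. An instance is a bipartite graph with a label set $L_w$ for each vertex $w$ and a map $\pi:L_u\to L_v$ for each edge $(u,v)$. A labeling $\sigma$ satisfies the edge if $\pi(\sigma(u))=\sigma(v)$. For every $\gamma>0$, and label sets of some constant size at most $L$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies a fraction $\gamma$ of the edges [13], [14]. Take
$$\gamma:=\frac{\eta^2}{4c^2},\qquad Q:=\lceil2|\Xi|^L/\eta\rceil.$$

The vertices of the hypergraph are the pairs $(w,x)$ with $x\in\Xi^{L_w}$. For each edge $(u,v)$, we identify $(v,x)$ with $(u,x\circ\pi)$. A tuple $(w,x^1),\dots,(w,x^Q)$ is a hyperedge if, for all $l\in L_w$ and $\xi\in\Xi$, at most $(P(\xi)+\eta)Q$ of the entries $x^1_l,\dots,x^Q_l$ equal $\xi$. If $\sigma$ satisfies all edges, then labeling $(w,x)$ by $x_{\sigma(w)}$ is well defined and proves (Y).

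Conversely, take a $c$-coloring without a monochromatic hyperedge. Let $X_{w,j}$ be the set of $x$ for which $(w,x)$ has color $j$. No distribution on $X_{w,j}$ satisfies $\Pr[x_l=\xi]\le P(\xi)+\eta/2$ for all $l$ and $\xi$. Otherwise, rounding its probabilities to multiples of $1/Q$ would give a monochromatic hyperedge. By the minimax theorem, there is a probability vector $y^j$ on $L_w\times\Xi$ such that
$$\varphi(y^j,x):=\sum_{l,\xi}y^j_{l,\xi}\big(\mathbf 1[x_l=\xi]-P(\xi)\big)\ge\frac\eta2\quad\text{for all }x\in X_{w,j}.\tag{5}$$

Given $y^1,\dots,y^c$ satisfying (5), put $m^j_l:=\sum_\xi y^j_{l,\xi}$ and $\mu:=\frac1c\sum_jm^j$. Let $K_w$ be the set of all vectors $\mu$ that arise in this way. It is a nonempty compact convex set of distributions on $L_w$, and it has two further properties.

First, $\|\mu\|_2^2\ge\gamma$ for all $\mu\in K_w$. To see this, draw the entries of $x$ independently from $P$. Then $\varphi(y^j,x)$ has mean 0 and variance at most $\|m^j\|_2^2$. Since $x$ has some color, (5) yields
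$$\frac{\eta^2}4\le\mathbb E\sum_j\varphi(y^j,x)^2\le\sum_j\|m^j\|_2^2\le c^2\|\mu\|_2^2.$$

Second, $\pi_*K_u\subseteq K_v$ for every edge $(u,v)$, where $\pi_*$ sums the entries over each preimage of $\pi$. This holds because $x\in X_{v,j}$ implies $x\circ\pi\in X_{u,j}$, and $\varphi(\pi_*y,x)=\varphi(y,x\circ\pi)$.

Let $\mu_w$ be the point of $K_w$ with minimum norm, and draw each $\sigma(w)$ independently from $\mu_w$. As $K_v$ is convex and contains $\pi_*\mu_u$, the edge $(u,v)$ is satisfied with probability
$$\langle\pi_*\mu_u,\mu_v\rangle\ge\|\mu_v\|_2^2\ge\gamma.$$
So some labeling satisfies a fraction $\gamma$ of the edges. ∎

### B. From a test tree to a hard instance

PROOF OF THEOREM 2(b). Fix a test tree with $R(\text{root})>\alpha T$. We may assume that $T$ is rational. Let $P$ be the distribution of its random routing, $\Xi$ the support of $P$, and $c$ the number of its nets.

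No set $F_N$ fits. By compactness, there are $\beta'>\beta$ and rational vectors $a_N$, strictly larger than $u_N$ in every component, such that
$$\text{no distribution on }F_N\text{ has mean usage at most }\beta'a_N.\tag{6}$$
Choose $\eta>0$ so small that every distribution $P'\le P+\eta$ on $\Xi$ gives each net $N$ mean usage at most $a_N$.

Take a hypergraph from Lemma 4 and a large integer $W$. For every net $N$ of the test tree, every hyperedge $e=(z_1,\dots,z_Q)$, and every position $j$, create $W$ copies of $N$. We say that they *belong to* $z_j$. The $QW$ copies created for $N$ and $e$ form a *bundle*. Each bundle gets its own copy of the resources of $N$, with capacities $QWa_N$.

If sink $i$ of $N$ feeds $N'$ in the test tree, then sink $i$ of every copy of $N$ belonging to a vertex $z$ feeds all copies of $N'$ belonging to $z$. The instance has the same types and depth as the test tree. Moreover, $\kappa=O(\ln(2|\mathcal R|)/W)$, and $\mathcal R$ does not depend on $W$. So a polynomial $W$ makes $\kappa$ as small as required.

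In case (Y), route all nets belonging to $z$ as in the routing that labels $z$. The cycle time is at most $T$. By the choice of $\eta$, the congestion is at most 1.

In case (N), consider a routing with cycle time at most $\alpha T$. For every vertex $z$ there is a net $N$ such that all copies of $N$ belonging to $z$ use options in $F_N$. Otherwise, we could select for each $N$ one copy that does not. The selected nets form a copy of the test tree, and Proposition 1 would give a path of delay at least $R(\text{root})>\alpha T$.

Color $z$ with such an $N$. There is a monochromatic hyperedge $e$, say of color $N$. The bundle of $N$ and $e$ uses only options in $F_N$. By (6), its congestion exceeds $\beta'$. ∎

## V. Thresholds for linear and RC delays

### A. The gap of a single net

Let $p$ be a distribution on the options of a type $B$, with mean delays $m_i$ and mean usage $u$. Its *local gap* $\rho(B,p)$ is the smallest $\rho\ge0$ for which
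$$\{Y:d_Y(i)\le\rho m_i\text{ for all }i\}$$
fits with respect to $\beta u$.

Suppose that $B$ has an option and all $m_i$ are positive. Let $D$ be the largest delay of any option, and $m_{\min}:=\min_im_i$. For $\Lambda>0$ we define a tree $\mathcal T_\Lambda$ of nets of type $B$. The root has *nominal start* 0. Sink $i$ of a net with nominal start $t$ feeds a net with nominal start $t+m_i$ if $t+m_i<\Lambda$. Otherwise the sink is a *leaf*.

Every path from the root to a leaf has mean delay in $[\Lambda,\Lambda+D)$ and at most $\Lambda/m_{\min}+1$ nets. Draw all options independently from $p$, and fix such a path and $\delta>0$. By Kolmogorov's inequality,
$$\Pr[\text{some initial segment exceeds its mean delay by more than }\delta\Lambda]\le\frac{(\Lambda/m_{\min}+1)D^2}{(\delta\Lambda)^2}.\tag{7}$$
This tends to 0 as $\Lambda\to\infty$.

*Lemma 5:* (a) $\alpha^*(\mathcal M,\infty,\beta)$ is at most the supremum of the local gaps in $\mathcal M$.

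(b) Let $B\in\mathcal M$, let all $m_i$ be positive, and let some option $Y^*$ satisfy $d_{Y^*}(i)\le m_i$ for all $i$. Then $\alpha^*(\mathcal M,\infty,\beta)\ge\rho(B,p)$.

PROOF. (a) Let $\rho$ bound all local gaps. In a test tree, induction shows that $R(N)$ is at most $\rho$ times the largest mean delay of a path starting at $N$. That mean delay is at most $T$.

(b) Let $\rho:=\rho(B,p)$, and route $\mathcal T_\Lambda$ from the root downward. A net uses $Y^*$ if its signal arrives more than $\delta\Lambda$ after its nominal start. Otherwise it draws an option from $p$. No signal is ever late by more than $\delta\Lambda+D$. So this is a test tree with $T=(1+\delta)\Lambda+2D$.

By (7), all $u_N$ tend uniformly to $u$ as $\Lambda\to\infty$. The set $\{Y:d_Y(i)<\rho m_i\text{ for all }i\}$ does not fit for $u$. By compactness, it does not fit for any $u_N$ once $\Lambda$ is large. Hence every net $N$ has a sink $i$ with $R(N)\ge\rho m_i+R(N')$, where $N'$ is the successor of that sink, and $R(N'):=0$ for a leaf. Following these sinks gives $R(\text{root})\ge\rho\Lambda$. Let $\Lambda\to\infty$ and then $\delta\to0$. ∎

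The budgets $\rho m_i$ in part (a) can be applied to any fractional routing whose mean delays meet the cycle time. Given a routing oracle with ratio $1+O(\epsilon/h_0)$, the method of [1] finds such a routing up to factors $1+O(\epsilon)$: use arrival time intervals $[0,T]$ and accuracy $\epsilon/h_0$. The upper bounds in Theorems 6, 8, and 10 need only that fractional routing, so they do not require explicit lists.

### B. Two-terminal nets

*Theorem 6:* For rational $\Delta>1$ and all $\beta\ge1$,
$$\alpha^*(\mathcal P_\Delta,\infty,\beta)=\frac\beta{\beta-1+1/\Delta}.$$

PROOF. Given $p$ with mean delay $m$, let $b$ be the smallest number with $\Pr[d\le b]\ge1/\beta$. Conditioning on this event shows that $\{Y:d_Y\le b\}$ fits. We have $\Pr[d\ge b]\ge1-1/\beta$, and always $d\ge b/\Delta$. Thus $m\ge b(1-1/\beta+1/(\Delta\beta))$, and Lemma 5(a) gives the upper bound.

For the lower bound, take two parallel edges with delays 1 and $\Delta$. Let $p$ choose the fast one with probability $\theta<1/\beta$. The fast edge alone does not fit, so the local gap is $\Delta/(\theta+(1-\theta)\Delta)$. Apply Lemma 5(b) and let $\theta\to1/\beta$. ∎

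As $\Delta\to\infty$, we obtain the curve $1/\alpha+1/\beta=1$ of Skutella's rounding. This lower bound survives in a geometric setting.

*Corollary 7:* Let $\alpha,\beta\ge1$ and $1/\alpha+1/\beta>1$. For feasible instances with two-terminal nets, achieving cycle time $\alpha T$ and congestion $\beta$ is NP-hard. This holds even if $\kappa$ is arbitrarily small, the routing graph is a subgraph of the plane grid, delay equals wire length, and all pins of each gate lie on one vertex.

PROOF. Choose an integer $\Delta\ge2$ with $\alpha<\beta/(\beta-1+1/\Delta)$. Apply the construction of Section IV-B to the test tree just obtained. That tree is a path, and each $F_N$ consists of the fast edge. Let $b$ be the number of bundles, and let $W$ be a square.

Replace the two edges of each bundle by two nested U-shaped grid paths of lengths $\ell+O(1)$ and $\Delta\ell+O(1)$, where $\ell$ is a large constant multiple of $b$. Join each of their two common ends by one edge, a *stub*, to a horizontal line of length $O(b)$ and large capacity.

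For each position $j$ of the bundle of $N$ and $e$, put a gate at either end of the bundle. The $W$ nets for this position run between these two gates. Connect the first gate from a gate $(z_j,N)$, and the second to a gate $(z_j,N')$, by $\sqrt W$ parallel nets each. Here $N'$ is the net after $N$, or a dummy, and both new gates lie at one end of the line. Give each stub capacity $Q\sqrt W$.

In case (Y), the new nets add only $O(b)$ to the cycle time, which is an arbitrarily small fraction of $\ell$. In case (N), a routing with congestion at most $\beta$ lets only $O(\sqrt W)$ of the $QW$ nets of a bundle use a stub. All others use one of its two paths. Count nets that use a stub as fast. For large $W$, a monochromatic hyperedge still overloads its fast path by more than a factor $\beta$. ∎

### C. Linear delay

*Theorem 8:* Let $k\ge1$ and $0<\epsilon\le\frac14$. Then
$$\alpha^*(\mathcal L_k,\infty,\beta)\le1+\epsilon\quad\text{if }\ \beta\ge1+\frac{1+\ln k}{\ln(1+\epsilon)},$$
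$$\alpha^*(\mathcal L_k,\infty,\beta)>1+\epsilon\quad\text{if }\ 1\le\beta<\frac{\lfloor\log_2(k+1)\rfloor}{4\epsilon}.$$

PROOF. Draw trees from $p$ until each sink $i$ has had delay at most $(1+\epsilon)m_i$ in one of them. By Markov's inequality, the expected number of draws is at most
$$\sum_{t\ge0}\min\{1,k(1+\epsilon)^{-t}\}\le1+\frac{1+\ln k}{\ln(1+\epsilon)}\le\beta.$$
A shortest-path tree in the union of the drawn trees meets all these delay bounds. By Wald's identity, its mean usage is at most $\beta u$. Lemma 5(a) gives the first claim.

For the second, we use the standard integrality gap example for set cover. Let $r:=\lfloor\log_2(k+1)\rfloor$. There are sinks $t_a$ and vertices $v_b$ for all nonzero $a,b\in\mathbb F_2^r$. The edges are $sv_b$ with delay 0, $st_a$ with delay 3, and $v_bt_a$ with delay 1 whenever $\langle a,b\rangle=1$.

With probability $4\epsilon$, let $p$ choose a uniformly random $v_b$ and connect its adjacent sinks through it. All remaining sinks are connected directly to $s$. Every sink then has the same mean delay $m$, with $1\le m<3-4\epsilon$.

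If a tree has delay less than 3 at $t_a$, it contains a path $s,v_b,t_a$. If this holds for all $a$, the vectors $b$ that are used span $\mathbb F_2^r$. So the tree has at least $r$ edges $sv_b$. The mean total usage of these edges under $p$ is $4\epsilon<r/\beta$. Hence the local gap is at least $3/m>1+\epsilon$. A shortest-path tree serves as $Y^*$ in Lemma 5(b). ∎

### D. Elmore delay

The preceding proof merges trees that are fast for different sinks. With Elmore delays, this can be impossible.

For an integer $M\ge3$, define a net $B_M$ as follows. The driver $s$ has resistance 0. Sink $t_i$ has capacitance $M^{2i}$, for $i=1,\dots,k$. There are $k$ further vertices $x_0,\dots,x_{k-1}$ and the following edges.

- Each $x_j$ is joined to each sink by an edge with resistance and capacitance 0.
- The *scarce edge* $e^*=sx_0$ has resistance and capacitance 0.
- For $j=1,\dots,k-1$, there are $k$ parallel edges $sx_j$. The one of *class* $l\in\{1,\dots,k\}$ has resistance $M^{-l}$ and capacitance $M^{2l}$.
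- The *direct edge* $st_i$ has resistance $M^{1-i}$ and capacitance 0.

Put $S_i:=M^{i+1}$. The tree $Y^*$ that reaches all sinks through $e^*$ has delay 0 everywhere. The tree $Y_i$ uses the direct edge to $t_i$, and reaches each other sink $t_l$ through an edge of class $l$ and its own vertex among $x_1,\dots,x_{k-1}$. It has delay $S_i$ at $t_i$ and $\frac32M^l$ at $t_l$.

*Lemma 9:* Every Steiner tree for $B_M$ that avoids $e^*$ has delay at least $S_i$ at some sink $t_i$.

PROOF. This is clear if the tree contains a direct edge. Otherwise it has at most $k-1$ branches at $s$, because they start at distinct vertices among $x_1,\dots,x_{k-1}$. Two sinks $t_i$ and $t_{i'}$ with $i<i'$ therefore share a branch. If its first edge has class $l$, the delay at $t_i$ is at least
$$M^{-l}\left(\tfrac12M^{2l}+M^{2i'}\right)\ge\sqrt2\,M^{i'}\ge S_i.\qquad∎$$

*Theorem 10:* For $k\ge1$ and $\beta>1$,
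$$\alpha^*(\mathcal E_k,\infty,\beta)=\frac{k\beta}{\beta-1}.$$
For $\beta=1$, the threshold is infinite. The upper bound holds for every delay model with at most $k$ sinks per net.

PROOF. Let $\rho:=k\beta/(\beta-1)$. By Markov's inequality, an option drawn from $p$ meets all bounds $\rho m_i$ with probability at least $1-k/\rho=1/\beta$. Conditioning on this event and applying Lemma 5(a) gives the upper bound.

For the lower bound, let $p$ choose $Y^*$ with probability $\theta<1/\beta$, and a uniformly random $Y_i$ otherwise. Then
$$0<m_i\le(1-\theta)\left(\frac1k+\frac3{2M}\right)S_i.\tag{8}$$
A set of trees that all use $e^*$ does not fit. By Lemma 9, the local gap is at least $\min_iS_i/m_i$. Apply Lemma 5(b), and let $M\to\infty$ and $\theta\to1/\beta$. ∎

For bounded depth, Algorithm 1 can meet the cycle time up to a factor $1+\epsilon$ with a congestion that does not depend on $\epsilon$.

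*Theorem 11:* Let $n_h:=1+k+\dots+k^{h-1}$. If $\beta\ge n_h$, then $\alpha^*(\mathcal M,h,\beta)\le1$ for every model $\mathcal M$ with at most $k$ sinks per net. If $1\le\beta<n_h$, then $\alpha^*(\mathcal E_k,h,\beta)>1$.

PROOF. A test tree has at most $n_h$ nets. Each net $N$ uses an option in $F_N$ with probability less than $1/\beta$, since otherwise conditioning would show that $F_N$ fits. If $\beta\ge n_h$, there is thus an outcome in which no net does so. Proposition 1 gives $R(\text{root})\le T$.

For the second claim, let $S:=S_k$. In $B_M$, move each pin $t_i$ to the end of a new pendant edge with capacitance 0 and resistance $(S-S_i)/M^{2i}$. This adds $S-S_i$ to its delay in every tree. Now $Y_i$ has delay $S$ at sink $i$ and at most $S-1$ elsewhere, and $Y^*$ has delay at most $S-1$ everywhere. Every tree avoiding $e^*$ has delay at least $S$ at some sink.

Take a complete $k$-ary tree of these nets with depth $h$, and select one of its $n_h$ nets uniformly at random. That net uses $Y^*$. Each of its ancestors uses the $Y_i$ whose sink $i$ leads toward it. All other nets use $Y_1$. A path with $h$ nets either reaches the selected net or turns away from it, and saves at least 1 in both cases. So we may take $T=hS-1$.

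Every net has mean usage $1/n_h<1/\beta$ on $e^*$. Hence every set that fits contains a tree avoiding $e^*$. By induction, $R(\text{root})\ge hS>T$. ∎

## VI. Below the threshold

Theorems 2 and 10 exclude constant congestion for $\alpha\le k$. For $\alpha<k$, we now exclude almost polynomial congestion.

We use the Unique Games Conjecture in the following equivalent form [15], as in [7]. Consider Label Cover on a regular bipartite graph with sides $U$ and $V$, one label set $L$, and bijective maps $\pi$. For every $\zeta>0$ and some constant $|L|$, it is NP-hard to distinguish these cases:

- Some labeling satisfies all edges at a fraction $1-\zeta$ of the vertices in $U$.
- No labeling satisfies more than a fraction $\zeta$ of the edges.

A proof of the conjecture has recently been announced [16]. We keep it as an explicit hypothesis.

### A. Monotone functions

Let $\mu_p$ be the product measure on $\{0,1\}^L$ with bias $p$. The *influence* of a coordinate on a Boolean function is the $\mu_p$-probability that flipping it changes the value. We need two standard facts.

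- For increasing $g$, the derivative of $\mu_p(g=1)$ with respect to $p$ is the sum of the influences [17].
- For $p\in[\eta/2,1/2]$, a function with total influence at most $I$ agrees, outside a set of measure $\gamma$, with a function of at most $t_0(\eta,I,\gamma)$ coordinates [18].

The next argument follows Dinur and Safra [19] and Khot and Regev [15].

*Lemma 12:* For $0<\eta\le\frac12$ and $K\in\mathbb N$ there is a $t$, independent of $|L|$, with the following property. Each increasing $g$ with $\mu_{\eta/2}(g=1)\ge1/K$ and each increasing $f$ with $\mu_\eta(f=0)\ge\eta$ can be given a list of at most $t$ coordinates, such that the lists of $g$ and $f$ intersect whenever $g\le f$. The same holds if the coordinates of $g$ and its list are first permuted.

PROOF. By the first fact, there are $p\in[\frac\eta2,\frac{3\eta}4]$ and $q\in[\frac{3\eta}4,\eta]$ such that $g$ under $\mu_p$ and $f$ under $\mu_q$ have total influence at most $4/\eta$. Apply the second fact with $\gamma=\min\{\eta,1/K\}/16$. We obtain sets $A_g$ and $A_f$ of at most $t_0$ coordinates.

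Some assignment to $A_g$ makes $g=1$ with conditional probability at least $\frac78$. By monotonicity, setting $A_g$ to 1 does so. Likewise, setting $A_f$ to 0 makes $f=0$ with probability at least $\frac78$.

Let $\lambda:=(\eta/2)^{2t_0}$. The list of $g$ consists of $A_g$ and all coordinates with influence at least $\lambda/(8t_0)$. Define the list of $f$ in the same way. Both have bounded size.

Suppose that the lists are disjoint, possibly after a permutation. Draw $x\sim\mu_p$ and $x'\sim\mu_q$ with $x\le x'$. In both vectors, set $A_g$ to 1 and $A_f$ to 0.

If setting $A_f$ to 0 changes $g$, then the subcube through $x$ with free coordinates $A_f\cup A_g$ contains a point where flipping a coordinate of $A_f$ changes $g$. Each point of this subcube has conditional probability at least $\lambda$. So the change has probability at most $t_0\cdot\frac\lambda{8t_0}\cdot\frac1\lambda=\frac18$.

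Thus $g(x)=1$ with probability at least $\frac34$. Symmetrically, $f(x')=0$ with probability at least $\frac34$. Both events occur together in some outcome, and then $f(x)=0<g(x)$. ∎

### B. One round

Fix $k\ge2$ and $0<\alpha<k$. Call a tree for $B_M$ *free* if it avoids $e^*$, and let $p$ be uniform on $Y_1,\dots,Y_k$. By (8) with $\theta=0$, we can choose $M$ so that $\alpha_0:=\min_iS_i/m_i>\alpha$. Let $C:=D/m_{\min}+1$, and choose a rational $\eta\in(0,\frac18]$ with
$$\alpha(1+2\eta+4\eta C)<(1-4\eta)\alpha_0.\tag{9}$$

In a routing of $\mathcal T_\Lambda$, call a leaf *late* if its delay from the root exceeds $(1+2\eta)\Lambda$, and *slow* if that delay is at least $\alpha_0\Lambda$. Let $P$ be the distribution in which all nets draw independently from $p$, and let $\Xi$ be its support.

By (7), we can fix $\Lambda\ge D/\eta$ such that each leaf is late with probability at most $\eta/2$. No leaf ever has delay above $C\Lambda$. By Lemma 9, every routing with free trees has a slow leaf. Let $K$ be the number of leaves.

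Given a Unique Games instance, we build a netlist $\Gamma$. It contains a copy $(v,y)$ of $\mathcal T_\Lambda$ for every $v\in V$ and $y\in\Xi^L$. Its *outputs* are the pairs $(u,x)\in U\times\{0,1\}^L$, weighted by the uniform measure on $U$ times $\mu_\eta$. Leaf $w$ of copy $(v,y)$ *feeds* $(u,x)$ if $(u,v)$ is an edge, with map $\pi$, and
$$x_l=1\quad\text{for all }l\text{ such that }w\text{ is late in the routing }y_{\pi(l)}.$$
Every leaf feeds some output: take $x$ to be all ones. Every output is fed by some leaf: take $y$ constant, equal to a routing in which that leaf is not late.

*Lemma 13:* Let $\zeta$ be sufficiently small. In the first case of Unique Games, $\Gamma$ has a routing with free trees in which the outputs fed by late leaves have measure at most $2\eta$. In the second case, for every routing with free trees, the outputs fed by no slow leaf have measure at most $2\eta$.

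PROOF. In the first case, let $\sigma$ be the labeling, and route copy $(v,y)$ by $y_{\sigma(v)}$. If all edges at $u$ are satisfied and $x_{\sigma(u)}=0$, then no late leaf feeds $(u,x)$. The other outputs have measure at most $\zeta+\eta\le2\eta$.

For the second case, fix a routing with free trees. Let $f_u(x):=1$ if a slow leaf feeds $(u,x)$, and $f_u(x):=0$ otherwise. This function is increasing. If the claim fails, then $\mu_\eta(f_u=0)\ge\eta$ for at least a fraction $\eta$ of the vertices $u$.

For each $v$, some leaf $w$ is slow in the copies $(v,y)$ for a set of vectors $y$ of $P^L$-measure at least $1/K$. Let $g_v(x):=1$ if and only if this set contains a $y$ such that $x_l=1$ whenever $w$ is late in $y_l$. Then $g_v$ is increasing. Since $w$ is late with probability at most $\eta/2$, we have $\mu_{\eta/2}(g_v=1)\ge1/K$.

For every edge $(u,v)$, the construction gives $g_v(x)\le f_u(x\circ\pi)$. Choose labels uniformly from the lists of Lemma 12. In expectation, this satisfies at least a fraction $\eta/t^2$ of the edges, which is impossible for $\zeta<\eta/t^2$. ∎

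### C. Many rounds

*Theorem 14:* Let $k\ge2$, $0<\alpha<k$, and $\delta>0$. Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$. Then no polynomial-time algorithm distinguishes feasible instances of $\mathcal E_k$ with $n$ nets from instances in which every routing with cycle time at most $\alpha T$ has congestion at least $2^{(\log n)^{1-\delta}}$. This holds for a fixed routing graph with $2k+1$ vertices in which only one edge can be overloaded.

PROOF. Duplicate each output of $\Gamma$ a constant number of times so that the measure becomes uniform. Let $Z$ be the resulting number of outputs, $G$ the number of nets in $\Gamma$, and $J\ge1/\eta$ an integer.

For every sequence $z$ of outputs with length $|z|<J$, create a copy $\Gamma_z$ of $\Gamma$. In $\Gamma_z$, replace each copy $(v,y)$ of $\mathcal T_\Lambda$ by $Z^{J-|z|}$ parallel replicas. If $|z|<J-1$, a leaf of $\Gamma_z$ that feeds the output $o$ has all root nets of $\Gamma_{zo}$ among its successors. There are $n=JGZ^J$ nets.

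All nets use the same graph, that of $B_M$. Every edge other than $e^*$ gets capacity $n$. The capacity of $e^*$ is an integer between $ne^{-2\eta^2J}$ and twice this value. Set
$$T:=(1+2\eta+4\eta C)\Lambda J.$$

In the first case of Lemma 13, take the routing of $\Gamma$ given there, and call an output *bad* if a late leaf feeds it. Use this routing for all replicas in $\Gamma_z$ if $z$ has at most $3\eta J$ bad entries. Otherwise use $Y^*$ throughout $\Gamma_z$.

A path spends more than $(1+2\eta)\Lambda$ in $\Gamma_z$ only if $z$ has at most $3\eta J$ bad entries and the path leads to another bad output. This happens at most $3\eta J+1\le4\eta J$ times. So the cycle time is at most $T$. By Hoeffding's inequality, at most a fraction $e^{-2\eta^2J}$ of the sequences of each length have more than $3\eta J$ bad entries. Hence the capacity of $e^*$ suffices, and the instance is feasible.

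In the second case, consider a routing with load less than $Z^J/2$ on $e^*$. Call $z$ *clean* if every $(v,y)$ has a replica in $\Gamma_z$ that uses only free trees. Any other $z$ contributes at least $Z^{J-|z|}$ to the load on $e^*$. So all proper prefixes of a uniformly random sequence of $J$ outputs are clean with probability more than $\frac12$.

After a clean prefix, Lemma 13 shows that the next output is fed by no slow leaf with probability at most $2\eta$. By Markov's inequality, this happens more than $4\eta J$ times with probability at most $\frac12$. Thus some sequence has at least $(1-4\eta)J$ outputs that are fed by slow leaves. It yields a path of delay at least $(1-4\eta)\alpha_0\Lambda J$, which exceeds $\alpha T$ by (9).

Consequently, every routing with cycle time at most $\alpha T$ has congestion at least
$$\frac{Z^J/2}{2ne^{-2\eta^2J}}=\frac{e^{2\eta^2J}}{4JG}.$$
If the Unique Games instance has size $s$, then $G$ and $Z$ are $O(s)$. Take $J=\lceil(\log s)^a\rceil$ with a constant $a>\max\{1,1/\delta\}$. Then $\log n=O((\log s)^{a+1})$, so the reduction takes quasi-polynomial time. For large $s$, the congestion bound exceeds $2^{(\log n)^{1-\delta}}$. ∎

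## VII. Conclusion

For large capacities and listed options, one budgeting algorithm attains the best possible trade-off between cycle time and constant congestion in every delay model, unless P = NP. The two models of [1] behave very differently. Linear delays allow any factor $1+\epsilon$ in the cycle time at a congestion independent of the size of the chip. Elmore delays have a barrier at the number of sinks per net.

These are worst-case results. The hard instances have gates with many pins, only Corollary 7 takes placement into account, and the net $B_M$ uses widely varying resistances and capacitances. A particular metal stack may have a much smaller threshold. Theorem 2 applies to it as well, and Lemma 5 bounds its threshold by looking at single nets. Evaluating that threshold for realistic technologies remains open.
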